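\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Iteration Bounds for the CoSaMP and Subspace Pursuit Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An iteration bound for a greedy compressive sensing algorithm says how long the algorithm may need to recover a sparse signal exactly. Satpathi and Chakraborty showed that CoSaMP and subspace pursuit (SP) recover every $K$-sparse signal within $\lceil cK\rceil$ iterations, where $c=\ln(4/\rho^2)/\ln(1/\rho^2)$ and $\rho<1$ is an explicit function of the restricted isometry constant. This letter gives a short, self-contained proof under the same hypotheses. The signal energy outside the selected support decays geometrically, and by a pigeonhole argument it cannot be halved $K$ times without vanishing. The signal is neither sorted nor partitioned. The proof also gives a smaller bound: started from zero, both algorithms need at most $K\lceil\ln 2/\ln(1/\rho^2)\rceil$ iterations. For CoSaMP this equals $K$ whenever $\delta_{4K}\le 0.399$.
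\end{abstract}

\end{frontmatter}

\section{Introduction}

The basic task of compressed sensing is to recover a vector $\bx\in\mathbb{C}^l$ from measurements $\by=\bA\bx$, where $\bA\in\mathbb{C}^{m\times l}$ has far fewer rows than columns and $\bx$ is $K$-sparse, i.e., has at most $K$ non-zero entries. Compressive sampling matching pursuit (CoSaMP) \cite{NT}, subspace pursuit (SP) \cite{DM} and hard thresholding pursuit (HTP) \cite{HTP} do this by repeatedly revising a guess of the support of $\bx$. Their guarantees are stated in terms of the restricted isometry property (RIP).

\begin{definition}
The matrix $\bA$ has the RIP of order $s$, with restricted isometry constant (RIC) $\delta_s\in(0,1)$, if
\begin{equation}
(1-\delta_s)\norm{\bz}^2\le\norm{\bA\bz}^2\le(1+\delta_s)\norm{\bz}^2
\quad\text{for all $s$-sparse }\bz\in\mathbb{C}^l. \label{rip}
\end{equation}
\end{definition}

The conditions on the RIC in \cite{NT,DM} have been relaxed several times. Song, Xia and Liu \cite{Song} proved that CoSaMP and SP converge geometrically, at the respective rates $\rho_{4K}$ and $\rho_{3K}$ given by
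\begin{equation}
\rho_{4K}^2=\frac{2\delta_{4K}^2(1+2\delta_{4K}^2)}{1-\delta_{4K}^2},\qquad
\rho_{3K}^2=\frac{2\delta_{3K}^2(1+\delta_{3K}^2)}{(1-\delta_{3K}^2)^2}. \label{rates}
\end{equation}
These rates are below $1$ exactly when $\delta_{4K}<1/2$ and $\delta_{3K}<(\sqrt5-2)^{1/2}\approx0.4859$, respectively. Zhao and Luo \cite{ZL} later proved convergence of CoSaMP for $\delta_{4K}<0.5102$.

A rate of convergence does not by itself bound the number of iterations independently of the signal, because the non-zero entries of $\bx$ may differ greatly in size. Early signal independent bounds were $6(K+1)$ for CoSaMP with $\delta_{4K}\le0.1$ \cite{NT}, and $\lceil1.5K/\ln(1/\rho)\rceil$ for SP with rate $\rho$ \cite{DM}. Satpathi and Chakraborty \cite[Theorems 2 and 3]{SC} obtained the bound
\begin{equation}
\lceil cK\rceil,\qquad c=\frac{\ln(4/\rho^2)}{\ln(1/\rho^2)}=1+\frac{2\ln2}{\ln(1/\rho^2)}, \label{old}
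\end{equation}
for CoSaMP with $\rho=\rho_{4K}<1$ and for SP with $\rho=\rho_{3K}<1$. Their proof for CoSaMP has three stages. The first is a decay relation for the part of $\bx$ outside the augmented support. The second is a capture theorem: once the $p$ largest entries of $\bx$ have been found, it tells when the $p+q$ largest will pass both selection steps. The third is an argument devised for HTP by Bouchot, Foucart and Hitczenko \cite{BFH}, which partitions the sorted support into blocks, allots a number of iterations to each block, and estimates the total.

In this letter, we replace the second and third stages by a pigeonhole argument of a few lines (Lemma~\ref{count}). This proves \eqref{old}, and a smaller bound, for CoSaMP and then for SP. The first stage follows \cite{Song,SC}. We prove it in full, shortening it by using one thresholding inequality for both selection steps.

The pigeonhole fact is known in combinatorics. It is recorded as such in \cite{HM}, and Problem~2 of the 1996 USA Mathematical Olympiad is a close relative. Sequences of sets with geometrically varying weights have also been used to bound the number of iterations of the discrete Newton method \cite{GGJ}. Our contribution is to observe that this fact can take the place of both the capture theorem and the partition.

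\section{Notation and a review of the two algorithms}

Let $Z=\{1,\dots,l\}$ and $S=\supp(\bx)$, so that $|S|\le K$. For $B\subseteq Z$, we write $\ov B=Z\setminus B$, and $\bz_B$ is the vector that agrees with $\bz$ on $B$ and vanishes elsewhere. The operator $H_r$ keeps $r$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. The conjugate transpose of $\bA$ is $\bA^*$. Except in the closing comment of the appendix, $\by=\bA\bx$.

\begin{table}[h]
\caption{The CoSaMP algorithm ($r=2K$) and the SP algorithm ($r=K$)}\label{alg}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\textbf{Input}: $\by$, $\bA$, $K$, and a $K$-sparse initial estimate $\bx^0$. \textbf{For} $n=1,2,\dots$:}\\
\hline
\textit{Identification} & $\Gamma^n=\supp(H_r(\bA^*(\by-\bA\bx^{n-1})))$\\
\textit{Augment} & $U^n=\supp(\bx^{n-1})\cup\Gamma^n$\\
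\textit{Estimate} & $\bu^n=\argmin\{\norm{\by-\bA\bz}:\supp(\bz)\subseteq U^n\}$\\
\textit{Update} & $S^n=\supp(H_K(\bu^n))$\\
 & CoSaMP: $\bx^n=(\bu^n)_{S^n}$\\
 & SP: $\bx^n=\argmin\{\norm{\by-\bA\bz}:\supp(\bz)\subseteq S^n\}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{alg} lists both algorithms. We omit the usual stopping test $\norm{\by-\bA\bx^n}\le\epsilon$. It is met as soon as $\bx^n=\bx$, and for $\epsilon=0$ the RIP shows that it is met only then. The quantity we follow is the \emph{missed energy}
\[
E_n=\norm{\bx_{\ov{U^n}}}^2\qquad(n\ge1).
\]
When $\bx^0=\bo$, we also put $U^0=S^0=\emptyset$ and $E_0=\norm{\bx}^2$.

We use three standard inequalities (see \cite{HTP}, \cite[Lemmas 1 and 5]{Song} and \cite[Lemma 2.1]{ZL}), which we recall with their proofs.

\smallskip\noindent\emph{Near isometry.} If $\supp(\bh)\subseteq V$ and $|V|\le s$, then
\begin{equation}
\norm{(\bA^*\bA\bh-\bh)_V}\le\delta_s\norm{\bh}. \label{iso}
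\end{equation}
Indeed, the principal submatrix of $\bA^*\bA-\mathbf{I}$ indexed by $V$ is Hermitian, and by \eqref{rip} its eigenvalues lie in $[-\delta_s,\delta_s]$.

\smallskip\noindent\emph{Least squares.} If $\bu$ minimizes $\norm{\bA\bx-\bA\bz}$ subject to $\supp(\bz)\subseteq U$, and $|U\cup S|\le s$, then
\begin{equation}
\norm{\bu-\bx_U}^2\le\frac{\delta_s^2}{1-\delta_s^2}\norm{\bx_{\ov U}}^2. \label{ls}
\end{equation}
Indeed, $\bh=\bx-\bu$ satisfies the normal equations $(\bA^*\bA\bh)_U=\bo$. Hence \eqref{iso} gives $\norm{\bh_U}^2\le\delta_s^2\norm{\bh}^2=\delta_s^2(\norm{\bh_U}^2+\norm{\bx_{\ov U}}^2)$, which rearranges to \eqref{ls}.

\smallskip\noindent\emph{Thresholding.} If $\bv$ has support $T$ with $|T|\le r$, and $\Gamma=\supp(H_r(\bz))$, then
\begin{equation}
\norm{\bv_{\ov\Gamma}}^2\le2\norm{(\bz-\bv)_{T\cup\Gamma}}^2. \label{thr}
\end{equation}
Indeed, $\norm{\bz_T}\le\norm{\bz_\Gamma}$, so $\norm{\bz_{T\setminus\Gamma}}\le\norm{\bz_{\Gamma\setminus T}}=\norm{(\bz-\bv)_{\Gamma\setminus T}}$. Therefore $\norm{\bv_{T\setminus\Gamma}}\le\norm{(\bz-\bv)_{T\setminus\Gamma}}+\norm{(\bz-\bv)_{\Gamma\setminus T}}$, and $(a+b)^2\le2(a^2+b^2)$ gives \eqref{thr}.

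\section{Iteration Bound Analysis for CoSaMP and SP}

\subsection{Iteration Bound for CoSaMP}

We start with the decay of the missed energy, which is the noiseless case of \cite[Lemma 1]{SC}.

\begin{lemma}\label{decay}
For CoSaMP and every $n\ge1$, we have $E_{n+1}\le\rho_{4K}^2E_n$, and $E_n=0$ implies $\bx^n=\bx$. If $\bx^0=\bo$, the inequality also holds for $n=0$.
\end{lemma}
\begin{proof}
See \ref{app}.
\end{proof}

Every $E_n$ is a sum of some of the numbers $|x_i|^2$, $i\in S$, and there are at most $K$ of these. Such sums cannot keep halving for long.

\begin{lemma}\label{count}
Let $\bx$ be $K$-sparse, let $B_0,\dots,B_K\subseteq Z$, and put $w_j=\norm{\bx_{B_j}}^2$. If $w_{j+1}\le w_j/2$ for $0\le j<K$, then $w_K=0$.
\end{lemma}
\begin{proof}
Suppose $w_K>0$. Then every $w_j$ is positive, and the halving gives $w_j>w_{j+1}+\dots+w_K$ for $0\le j\le K$ (the sum is empty for $j=K$). So $B_j\cap S$ contains an index $i_j$ that lies in none of $B_{j+1},\dots,B_K$. The $K+1$ indices $i_0,\dots,i_K$ are then distinct, which contradicts $|S|\le K$.
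\end{proof}

The sets $B_j$ need not be nested, so it does not matter if the algorithm discards correct indices along the way. The iteration bound now follows.

\begin{theorem}\label{main}
Let $\bx$ be $K$-sparse, $\by=\bA\bx$ and $\delta_{4K}<1/2$. With $\rho=\rho_{4K}$, let $c$ be as in \eqref{old} and put
\begin{equation}
k=\left\lceil\frac{\ln2}{\ln(1/\rho^2)}\right\rceil. \label{k}
\end{equation}
Then CoSaMP gives $\bx^n=\bx$ for all $n\ge kK+1$, and for all $n\ge kK$ if $\bx^0=\bo$. In particular, it recovers $\bx$ within $\lceil cK\rceil$ iterations.
\end{theorem}
\begin{proof}
Since $\rho^{2k}\le1/2$, Lemma~\ref{decay} gives $E_{n+k}\le E_n/2$ for $n\ge1$. Lemma~\ref{count} with $B_j=\ov{U^{jk+1}}$ yields $E_{kK+1}=0$. By Lemma~\ref{decay} again, $E_n=0$ and $\bx^n=\bx$ for all $n\ge kK+1$. If $\bx^0=\bo$, use $B_j=\ov{U^{jk}}$ instead. Finally, $k<c$ by \eqref{old} and \eqref{k}, so the integer $kK$ is at most $\lceil cK\rceil-1$.
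\end{proof}

In fact $k<(c+1)/2$, so the bound is about half of \eqref{old} when $\delta_{4K}$ is near $1/2$. Also, $k=1$ exactly when $8\delta_{4K}^4+5\delta_{4K}^2\le1$. Thus $K$ iterations from $\bx^0=\bo$ suffice whenever $\delta_{4K}\le0.399$. Table~\ref{cmp} compares the two constants.

\begin{table}[h]
\caption{The coefficient of $K$ in the iteration bounds for CoSaMP}\label{cmp}
\centering
\begin{tabular}{lccccc}
\hline
$\delta_{4K}$ & 0.10 & 0.30 & 0.39 & 0.45 & 0.49\\
\hline
$c$, from \cite{SC} & 1.36 & 1.95 & 2.83 & 5.11 & 21.75\\
$k$, from Theorem~\ref{main} & 1 & 1 & 1 & 3 & 11\\
\hline
\end{tabular}
\end{table}

\subsection{Extension to Subspace Pursuit}

Lemma~\ref{count} does not refer to any algorithm, so only the decay relation has to be checked for SP.

\begin{theorem}\label{sp}
Let $\bx$ be $K$-sparse, $\by=\bA\bx$ and $\delta_{3K}<(\sqrt5-2)^{1/2}$. Define $c$ and $k$ by \eqref{old} and \eqref{k} with $\rho=\rho_{3K}$. Then SP gives $\bx^n=\bx$ for all $n\ge kK+1$, and for all $n\ge kK$ if $\bx^0=\bo$. In particular, it recovers $\bx$ within $\lceil cK\rceil$ iterations.
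\end{theorem}
\begin{proof}
Let $\delta=\delta_{3K}$ and $n\ge1$. Put $R=\supp(\bx^n)$, $\bh=\bx-\bx^n$ and $\bg=\bA^*\bA\bh$. The normal equations of the Update step give $\bg_R=\bo$. Hence the $K$-sparse vector $\bv=\bx_{\ov R}=\bh_{\ov R}$ satisfies $\bg-\bv=(\bg-\bh)_{\ov R}$, and
\begin{equation}
E_{n+1}=\norm{\bv_{\ov{\Gamma^{n+1}}}}^2
\stackrel{\eqref{thr}}{\le}2\norm{(\bg-\bh)_{S\cup R\cup\Gamma^{n+1}}}^2
\stackrel{\eqref{iso}}{\le}2\delta^2\norm{\bx-\bx^n}^2. \label{sp1}
\end{equation}
Next, $S^n\subseteq U^n$ and $|U^n\cup S|\le3K$. Apply in turn \eqref{ls} on $S^n$, then \eqref{thr} with $\bv=\bx_{U^n}$ and $\bz=\bu^n$, and then \eqref{ls} on $U^n$:
\begin{equation}
\norm{\bx-\bx^n}^2
\le\frac{\norm{\bx_{\ov{S^n}}}^2}{1-\delta^2}
\le\frac{E_n+2\norm{\bu^n-\bx_{U^n}}^2}{1-\delta^2}
\le\frac{1+\delta^2}{(1-\delta^2)^2}E_n. \label{sp2}
\end{equation}
By \eqref{sp1} and \eqref{sp2}, $E_{n+1}\le\rho_{3K}^2E_n$, and $E_n=0$ implies $\bx^n=\bx$. If $\bx^0=\bo$, then \eqref{sp1} also holds for $n=0$, with $R=\emptyset$, and gives $E_1\le2\delta^2E_0\le\rho_{3K}^2E_0$. So Lemma~\ref{decay} holds for SP with $\rho_{3K}$ in place of $\rho_{4K}$, and the proof of Theorem~\ref{main} applies unchanged.
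\end{proof}

For SP, $k=1$ exactly when $3\delta_{3K}^4+6\delta_{3K}^2\le1$. Thus $K$ iterations from $\bx^0=\bo$ suffice whenever $\delta_{3K}\le0.393$. At the upper end of this range, \eqref{old} allows about $3K$.

\appendix

\section{Proof of Lemma \ref{decay}}\label{app}

Write $\delta=\delta_{4K}$. For $n\ge0$, the vector $\bh=\bx-\bx^n$ is $2K$-sparse and agrees with $\bx$ outside $U^{n+1}\supseteq\Gamma^{n+1}$. The set $V=\supp(\bh)\cup\Gamma^{n+1}$ has at most $4K$ elements. Hence the Identification step gives
\begin{equation}
E_{n+1}\le\norm{\bh_{\ov{\Gamma^{n+1}}}}^2
\stackrel{\eqref{thr}}{\le}2\norm{(\bA^*\bA\bh-\bh)_V}^2
\stackrel{\eqref{iso}}{\le}2\delta^2\norm{\bx-\bx^n}^2. \label{a1}
\end{equation}
If $\bx^0=\bo$, this already shows that $E_1\le2\delta^2E_0\le\rho_{4K}^2E_0$.

For $n\ge1$, put $d_n=\norm{\bu^n-\bx_{U^n}}$. Inequality \eqref{thr}, with $\bv=\bx_{U^n}$ and $\bz=\bu^n$, gives
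\begin{equation}
\norm{\bx_{U^n\setminus S^n}}^2\le2d_n^2. \label{a2}
\end{equation}
Splitting $Z$ into $\ov{U^n}$, $U^n\setminus S^n$ and $S^n$, and using $|U^n\cup S|\le4K$, we get
\begin{equation}
\norm{\bx-\bx^n}^2=E_n+\norm{\bx_{U^n\setminus S^n}}^2+\norm{(\bx-\bu^n)_{S^n}}^2
\le E_n+3d_n^2
\stackrel{\eqref{ls}}{\le}\frac{1+2\delta^2}{1-\delta^2}E_n. \label{a3}
\end{equation}
So $E_n=0$ implies $\bx^n=\bx$, and substituting \eqref{a3} into \eqref{a1} gives $E_{n+1}\le\rho_{4K}^2E_n$. \qed

\medskip\noindent\textbf{Comment.} The capture theorem \cite[Theorem 1]{SC} was not needed above. It also covers noisy measurements $\by=\bA\bx+\be$, so we show that the same inequalities recover it with the same constant. Let $\delta=\delta_{4K}<1/2$, $\rho=\rho_{4K}$, and
\[
\tau_1=\frac{\sqrt{1+\delta_{3K}}}{1-\delta},\qquad
\tau=\frac{\sqrt6\,\delta\tau_1+\sqrt{2(1+\delta)}}{1-\rho},\qquad
\gamma=\tau+\sqrt2\,\tau_1.
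\]
We claim that for $t\ge1$ and $n\ge1$ (or $n=0$ with $\bx^0=\bo$), CoSaMP satisfies
\begin{equation}
|x_i|\le\rho^t\norm{\bx_{\ov{S^n}}}+\gamma\norm{\be}\qquad\text{for every }i\notin S^{n+t}. \label{cap}
\end{equation}
If $S^n$ contains the indices of the $p$ largest entries of $\bx$, then $\norm{\bx_{\ov{S^n}}}$ is at most the norm of the remaining entries, so \eqref{cap} implies the capture theorem.

To prove \eqref{cap}, put $b_n=\sqrt{E_n}$. By \eqref{rip}, $\norm{(\bA^*\be)_V}\le\sqrt{1+\delta_s}\norm{\be}$ whenever $|V|\le s$. Thus \eqref{a1} and the normal equations on $U^n$ now give
\[
b_{n+1}\le\sqrt2\,\delta\norm{\bx-\bx^n}+\sqrt{2(1+\delta)}\norm{\be},\qquad
d_n\le\delta\sqrt{d_n^2+b_n^2}+(1-\delta)\tau_1\norm{\be}.
\]
The map $d\mapsto\delta\sqrt{d^2+b_n^2}$ is $\delta$-Lipschitz and fixes $d_*=\delta b_n/\sqrt{1-\delta^2}$, so the second inequality forces $d_n\le d_*+\tau_1\norm{\be}$. Inequality \eqref{a2} and the first inequality in \eqref{a3} are unaffected by noise. Hence $\norm{\bx-\bx^n}\le\sqrt{b_n^2+3d_*^2}+\sqrt3\,\tau_1\norm{\be}$, and therefore
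\[
b_{n+1}\le\rho b_n+(1-\rho)\tau\norm{\be}.
\]
This also holds for $n=0$ when $\bx^0=\bo$, since then $\norm{\bx-\bx^0}=b_0$. Iterating gives $b_{n+t}\le\rho^t\norm{\bx_{\ov{S^n}}}+\tau\norm{\be}$. Finally, an index $i\notin S^{n+t}$ lies in $\ov{U^{n+t}}$ or in $U^{n+t}\setminus S^{n+t}$. By \eqref{a2} and $2\delta^2\le1-\delta^2$,
\[
|x_i|\le\max\{b_{n+t},\sqrt2\,d_{n+t}\}\le b_{n+t}+\sqrt2\,\tau_1\norm{\be},
\]
which proves \eqref{cap}.

\end{document}
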